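# ADAPTIVE PERTURBATION TO QUANTIFY INPUT UNCERTAINTY: MINIMAX RATES WHEN MEMORY DECAYS FASTER THAN QUADRATICALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the nonparametric input variance of a simulation from $n$ observations and $N$ independent black-box runs. Lam and Qian obtained leading mean squared errors of order $\sqrt n/N+1/n$ by random perturbation, for finite horizons, and $N^{-2/3}+1/n$ by subsampling. We allow infinite horizons. Apart from moment and stability conditions, we assume that truncation after $t$ inputs causes an error $O(a(t))$, uniformly over a known region of input distributions, where $a$ decays regularly and at least as fast as $t^{-p}$ for some $p>2$. We construct an estimator with mean squared error $O(V_N/N+1/n)$, with $V_N$ explicit in $a$, and prove that this rate is minimax when the region is unrestricted. The first term is $N^{-(2p-1)/(2p)}$ for $a(t)=t^{-p}$ and $(\log N)^2/N$ for geometric decay. Procedures that choose all perturbations before seeing outputs incur worst-case errors of at least order $N^{-(2p-1)/(2p+1)}$ and $(\log N)^3/N$ in these two cases.

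## 1 INTRODUCTION

A simulation driven by an estimated input distribution inherits the sampling error of the data. With $n$ observations, the resulting output variance is approximately $\sigma^2/n$, where $\sigma^2$ is the variance of the influence function. The usual estimators of $\sigma^2$ rely on the bootstrap or the delta method (Cheng and Holland 1997). Both must detect small changes in the mean output against simulation noise.

Lam and Qian (2019) implement the delta method through multinomial perturbations of the data. Their Theorem 4 gives consistency with $N=\omega(\sqrt n)$ runs. For finite-horizon measures, their Theorem 5 gives a leading mean squared error (MSE) of order $\sqrt n/N+1/n$. The best published rate that we know for this black-box problem is $N^{-2/3}+1/n$, obtained under further smoothness conditions by the subsampled bootstrap of Lam and Qian (2022). Both bounds need $N$ of order $n^{3/2}$ to reach the statistical error $1/n$. Related work estimates the entire gradient on a simplex (Lam and Zhang 2021), builds intervals without consistent variance estimation (Lam 2022), or takes the influence function as given (Liu et al. 2024).

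With a fixed horizon, the performance measure is a polynomial in the input probabilities, so a difference formula of fixed order can be exact. This fails in general for steady-state, discounted and random-horizon measures. Their trade-off between bias and noise depends on how quickly the effect of later inputs fades.

This paper determines that trade-off for regular memory decay at least as fast as $t^{-p}$, $p>2$. Under the moment and stability conditions of Section 2, our estimator has a simulation error that is always $o(N^{-3/4})$ in MSE. It is $O((\log N)^2/N)$ for the steady-state mean waiting time of a light-tailed queue with a known stability margin. For every admissible decay profile, we give a matching lower bound over the corresponding class of bounded simulators. For polynomial and geometric decay, we also prove that the optimal rate requires perturbations that depend on earlier outputs. Hence no retuning or bias correction of the two schemes above attains it, as long as their designs remain nonadaptive.

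Our hypotheses and those of Lam and Qian (2019) are not nested. Both cover bounded finite-horizon measures. We remove the bound on the horizon, but impose stronger moment conditions on unbounded outputs.

## 2 SETTING AND OVERVIEW OF THE APPROACH

We treat one input model. The data $X_1,\ldots,X_n$ are i.i.d. from a distribution $F$ on a space $\mathcal X$. Given a distribution $G$, the simulator returns a run $\hat\psi(G)$ using fresh randomness. Only this output is observed, and the budget $N$ counts runs. Write $G(f)=\int f\,dG$. The target is
$$\sigma^2=F\big(IF(\cdot;F)^2\big),\qquad IF(x;G)=\frac{d}{d\varepsilon}\psi\big((1-\varepsilon)G+\varepsilon\delta_x\big)\Big|_{\varepsilon=0+}.$$

Some inputs may make the system unstable. We therefore fix a known measurable $W:\mathcal X\to[0,\infty)$ and simulate only within
$$\mathcal G=\{G:G(W)\le1\}.$$
The choice $W=0$ imposes no restriction. Put $w=1+W$, and fix $L\ge1$, $p>2$ and a known $\gamma\in(0,1/2]$.

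**Assumption 1 (Stability and moments)** We have $F(W)\le1-2\gamma$ and $F(W^6)\le L$. For $G\in\mathcal G$, a run has mean $\psi(G)$ and second moment at most $L$.

A *memory profile* is a nonincreasing function $a:\{1,2,\ldots\}\to[0,1]$ such that
$$a(u)\le L(t/u)^p\,a(t)\quad\text{for all }u\ge t.\tag{1}$$

**Assumption 2 (Memory decay)** There are a memory profile $a$ and measurable functions $h(X(1),X(2),\ldots)$ and $h_t(X(1),\ldots,X(t))$ such that, for i.i.d. inputs from any $G\in\mathcal G$,
$$\psi(G)=E_G[h],\qquad E_G|h|\le L,\qquad E_G|h-h_t|\le La(t)\quad(t\ge1).$$

Any auxiliary randomness is integrated out in $h$ and $h_t$. Here are three examples.

1. Bounded outputs with horizon $T$ satisfy the assumptions with $W=0$ and $a(t)=\mathbf 1\{t<T\}$. Discounted sums of bounded costs have $a(t)=\rho^t$.
2. A simulator with bounded output that stops after a random number $T$ of inputs satisfies them with $W=0$ if $\sup_G\Pr_G(T>t)\le a(t)$.
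3. Consider a single-server queue with uncertain service time $X$ and an interarrival time $A$ of known law. Suppose $E_Fe^{\lambda(X-A)}\le(1-2\gamma)\rho$ and $E_Fe^{6\lambda X}<\infty$ for known $\lambda>0$ and $\rho<1$. Take $W(x)=Ee^{\lambda(x-A)}/\rho$. Let $Y_k$ be the random walk from zero with increments $X-A$, and let $\bar Y_k$ be its running maximum. On $\mathcal G$, the first two moments of $\bar Y_k-\bar Y_{k-1}\le Y_k^+$ are $O(\rho^k)$. So the steady-state mean waiting time $E_G\bar Y_\infty$ has profile $\rho^t$. Drawing $k$ with probability $q_k\propto\rho^{k/2}$ and returning $(\bar Y_k-\bar Y_{k-1})/q_k$ gives an admissible run, as in Rhee and Glynn (2015).

Our rates are expressed through
$$V_N=1+\max_{t\ge1}\ t\,\min\big\{t,\ \log_+\big(Na(t)^2\big)\big\},\tag{2}$$
where $\log_+x=\log\max(x,1)$. Since $a(t)\le Lt^{-p}$, we have $V_N\le CN^{1/(2p)}$. Throughout, $C$ denotes a constant depending only on $L,p,\gamma$, and $c$ a positive one.

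The approach is as follows. Let $P$ be the empirical distribution of $X_1,\ldots,X_s$, and put $g_i=IF(X_i;P)$ and $w_i=w(X_i)$. Give $\mathbb R^s$ the inner product $\langle u,v\rangle=s^{-1}\sum_iu_iv_i$. For any two pilot estimates $\hat g^{(1)},\hat g^{(2)}$,
$$\|g\|^2=\langle g,\hat g^{(1)}+\hat g^{(2)}\rangle-\langle\hat g^{(1)},\hat g^{(2)}\rangle+\langle\hat g^{(1)}-g,\hat g^{(2)}-g\rangle.\tag{3}$$
The first term is a single directional derivative, and the second is known. For independent pilots, the third concentrates around their squared bias. That quantity is small enough to be estimated from relatively few data points.

## 3 PERTURBATION GUIDED BY PILOT RUNS

### 3.1 Connection to the Two-Point Method and Trigonometric Differencing

Perturbing along an estimated gradient is the idea of the parametric two-point method of Cheng and Holland (1998). Corrections like (3) are classical for quadratic functionals (Bickel and Ritov 1988). High-order differencing and the associated polynomial rates go back to Fabian (1967) and Polyak and Tsybakov (1990). Here the dimension grows with the budget, the pilots need not be consistent, and every perturbation must stay in $\mathcal G$.

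Call $G_\theta=A_0+A_1\cos\theta+A_2\sin\theta$ an *ellipse* if the $A_j$ are finitely supported signed measures and $G_\theta\in\mathcal G$ for all real $\theta$. For an integer $K\ge2$, put $\theta_j=j\pi/K$ and
$$\mathcal D_1f=\sum_{j=1}^{2K}\frac{(-1)^{j+1}f(\theta_{j-1/2})}{4K\sin^2(\theta_{j-1/2}/2)},\qquad
\mathcal D_2f=\sum_{j=1}^{2K-1}\frac{(-1)^{j+1}\big(f(\theta_j)-f(0)\big)}{2\sin^2(\theta_j/2)}.$$
The first is the formula of Riesz (1914) for $f'(0)$, and the second is its analogue for $f''(0)$. The inequality $\sin(\pi x/2)\ge x$ on $[0,1]$ shows that the absolute weights of $\mathcal D_r$ sum to at most $4K^r$.

Each formula has a one-run version $\hat{\mathcal D}_r$ along an ellipse. Choose a node $\theta$ with probability proportional to its absolute weight. Multiply $\hat\psi(G_\theta)$ by the sign of that weight and by the sum of the absolute weights. With $f(\theta)=\psi(G_\theta)$,
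$$E\hat{\mathcal D}_r=\mathcal D_rf,\qquad E\hat{\mathcal D}_r^2\le16LK^{2r}.\tag{4}$$

### 3.2 Estimation Procedure

Put $\eta_i=\gamma/w_i$ and $P_{i,u}=(1-\eta_iu)P+\eta_iu\delta_{X_i}$ for $0\le u\le1$. We use a coarse and a fine estimator of $g_i$:
$$\xi_i=\frac K{\eta_i}\big(\hat\psi(P_{i,1/K})-\hat\psi(P)\big),\qquad
\zeta_i=\frac2{\eta_i}\hat{\mathcal D}_2\ \text{ along }\ \theta\mapsto P_{i,\sin^2(\theta/2)}.$$
They cost two runs and one run, respectively. Every copy below uses fresh randomness.

**Algorithm 1 (Adaptive Perturbation)**

Given $N$ and $K$, set
$$M=\lfloor N/11\rfloor,\quad s=\min\{n,\lfloor M/K^2\rfloor\},\quad R=\lfloor M/s\rfloor,\quad B=\lfloor M/K^6\rfloor.$$
If $P(W)>1-\gamma$, output $0$. Otherwise proceed as follows.

1. **Pilots.** For each $i\le s$, let $\hat g_i^{(1)}$ and $\hat g_i^{(2)}$ each be an average of $R$ copies of $\xi_i$. Let $Z$ be the vector $\hat g^{(1)}+\hat g^{(2)}$ minus its coordinate average.
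2. **Directional derivative.** If $Z=0$, set $\hat D=0$. Otherwise put $U=Z/\|Z\|$ and $\eta=\gamma/\langle U^2,w\rangle$, and define
$$G_\theta=\frac1s\sum_{i=1}^s\Big[1-\eta+\eta\big(\cos\tfrac\theta2+U_i\sin\tfrac\theta2\big)^2\Big]\delta_{X_i}.\tag{5}$$
Let $\hat D$ be $\|Z\|/\eta$ times an average of $M$ copies of $\hat{\mathcal D}_1$ along (5).
3. **Bias correction.** Draw $B$ independent uniform indices from $\{1,\ldots,s\}$. For each drawn index $i$, multiply two averages of $K^6$ copies of $\xi_i-\zeta_i$. Let $\hat Q$ be the mean of the $B$ products.
4. **Output** $\hat\sigma^2=\hat D-\langle\hat g^{(1)},\hat g^{(2)}\rangle+\hat Q$.

The first three steps use at most $4M$, $M$ and $6M$ runs, so the budget is respected.

### 3.3 Optimal Error and Overall Simulation Effort

**Theorem 1 (Mean squared error)** Suppose Assumptions 1 and 2 hold, and let $K$ be an integer with $2\sqrt{V_N}\le K\le(N/11)^{1/6}$. Then Algorithm 1 queries only distributions in $\mathcal G$ supported on the data, and for every $n\ge1$,
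$$E(\hat\sigma^2-\sigma^2)^2\le C\Big(\frac{K^2}N+\frac1n\Big).$$
For $N\ge N_0(L,p)$, the choice $K=\lceil2\sqrt{V_N}\rceil$ is admissible and gives an MSE of at most $C(V_N/N+1/n)$.

For lower bounds, take $\mathcal X=[0,1)$ and $W=0$. Let $\mathcal R_a(N,n)$ be the minimax MSE over all $F$ and all simulators satisfying Assumptions 1 and 2 with profile $a$. Procedures may be randomized, and may query arbitrary distributions chosen from the data and earlier outputs.

**Theorem 2 (Minimax rate)** For every memory profile $a$ and all $N,n\ge1$,
$$c\Big(\frac{V_N}N+\frac1n\Big)\le\mathcal R_a(N,n)\le C\Big(\frac{V_N}N+\frac1n\Big).$$
The lower bound already holds for simulators with outputs $\pm1$.

Evaluating (2) gives the following orders, with constants that may depend on the profile.

| Profile $a(t)$ | Minimax MSE | Budget necessary and sufficient for MSE $O(1/n)$ |
|---|---|---|
| $t^{-p}$, $p>2$ | $N^{-(2p-1)/(2p)}+1/n$ | $n^{2p/(2p-1)}$ |
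| $e^{-t^\alpha}$, $0<\alpha<1$ | $(\log N)^{1+1/\alpha}/N+1/n$ | $n(\log n)^{1+1/\alpha}$ |
| $\rho^t$, $0<\rho<1$ | $(\log N)^2/N+1/n$ | $n(\log n)^2$ |

A fixed horizon is the degenerate case in which $V_N$ is bounded.

Call a procedure *nonadaptive* if its queries depend only on the data and independent randomization. Its final estimate may use the outputs in any way. The algorithms of Lam and Qian (2019, 2022) are of this type. Let $\mathcal R_a^{\rm na}$ be the minimax MSE among such procedures.

**Theorem 3 (Cost of nonadaptive perturbation)** For all $n\ge1$ and $N\ge2$,
$$\mathcal R_a^{\rm na}(N,n)\ge
\begin{cases}c_p\,N^{-(2p-1)/(2p+1)}&\text{if }a(t)=t^{-p},\ p>2,\\
c_\rho\,(\log N)^3/N&\text{if }a(t)=\rho^t,\ 0<\rho<1,\end{cases}$$
where $c_p,c_\rho>0$ depend only on $p$ and $\rho$, respectively.

For $n\ge N$, for example, nonadaptive procedures lose a power of $N$ in the first case and a factor $\log N$ in the second.

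## 4 PROOFS

### 4.1 Smoothness and the Data Error

For a symmetric function $k$ on $\mathcal X^t$, define
$$\|k\|_{\mathcal G}=\sup_{G\in\mathcal G}G^t(|k|),\qquad\varphi(G)=G^t(k),\qquad\varphi'(x;G)=t\,G^{t-1}\big(k(x,\cdot)\big),$$
where $G^t$ is the product measure.

**Lemma 1** If $\|k\|_{\mathcal G}<\infty$, then $\|k(x,\cdot)\|_{\mathcal G}\le Cw(x)\|k\|_{\mathcal G}$ for every $x$. Moreover, for $G,H\in\mathcal G$ and $\nu=H-G$,
$$\big|\varphi(H)-\varphi(G)-\nu(\varphi'(\cdot;G))\big|\le Ct^2\|k\|_{\mathcal G}\big(|\nu|(w)\big)^2.$$

*Proof.* Put $\eta=\gamma/w(x)$ and $A=(1-\eta)F+\eta\delta_x\in\mathcal G$. Expand the $t$-fold product of $(1-1/t)G+A/t\in\mathcal G$, and keep the terms with exactly one factor $A$. This gives
$$\|k\|_{\mathcal G}\ge(1-1/t)^{t-1}\eta\,G^{t-1}(|k(x,\cdot)|)\ge e^{-1}\eta\,G^{t-1}(|k(x,\cdot)|),$$
which is the first claim. For $t\ge2$, the polynomial $u\mapsto\varphi(G+u\nu)$ on $[0,1]$ has second derivative
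$$t(t-1)\iint(G+u\nu)^{t-2}\big(k(x,x',\cdot)\big)\,\nu(dx)\nu(dx').$$
Apply the first claim twice and use Taylor's theorem. For $t=1$ there is no remainder. ∎

Sums over $t$ will run over $1,2,4,\ldots$. Let $d_1=h_1$, and for $t\ge2$ let $d_t$ be the symmetrization of $h_t-h_{t/2}$. Put $\psi_t(G)=G^t(d_t)$ and $b_t=2La(t/2)$, with $a(1/2)=1$. On $\mathcal G$,
$$\psi=\sum_t\psi_t,\qquad\|d_t\|_{\mathcal G}\le b_t,\qquad\sum_tt^2b_t\le C.$$
The last bound uses $p>2$. By Lemma 1, the function
$$IF(x;G)=\sum_tt\big[G^{t-1}(d_t(x,\cdot))-\psi_t(G)\big]\tag{6}$$
has mean zero under $G$ and satisfies, for $G,H\in\mathcal G$,
$$|IF(x;G)|\le Cw(x),\qquad\big|\psi(H)-\psi(G)-H(IF(\cdot;G))\big|\le C\big(|H-G|(w)\big)^2.\tag{7}$$
In particular, (6) is the influence function whenever $G(W)<1$.

**Lemma 2** $E\big[(\|g\|^2-\sigma^2)^2\,\mathbf 1\{P\in\mathcal G\}\big]\le C/s$.

*Proof.* Condition on $X_1=x$, and write $\|Y\|_x^2=E[Y^2\mathbf 1\{P\in\mathcal G\}\mid X_1=x]$. We claim that a symmetric kernel $k$ of degree at most $t$ satisfies
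$$\|\varphi(P)-\varphi(F)\|_x\le Ct\,\|k\|_{\mathcal G}\,w(x)/\sqrt s.\tag{8}$$
The left side is at most $2\|k\|_{\mathcal G}$, so we may assume $tw(x)\le\sqrt s$.

Following Jourdain and Tse (2021), join $F$ to $P$ by the probability measures $F_j=F+s^{-1}\sum_{i\le j}(\delta_{X_i}-F)$. The martingale $F_j(W)-F(W)$, $1\le j\le s$, has terminal second moment at most $C/s$. By Doob's inequality, some $F_j$ leaves $\mathcal G$ with probability at most $C/s$. That event contributes at most $C\|k\|_{\mathcal G}/\sqrt s$ to (8).

On its complement, Lemma 1 shows that $\varphi(P)-\varphi(F)$ equals
$$\frac1s\sum_{j=1}^s\mathbf 1\{F_{j-1}\in\mathcal G\}\,(\delta_{X_j}-F)\big(\varphi'(\cdot;F_{j-1})\big)$$
up to a remainder bounded by $Ct^2\|k\|_{\mathcal G}s^{-2}\sum_jw(X_j)^2$. The term $j=1$ is at most $Ct\|k\|_{\mathcal G}w(x)/s$. The other terms are martingale differences, with total $L^2$ norm at most $Ct\|k\|_{\mathcal G}/\sqrt s$. The remainder has $L^2$ norm at most $Ct^2\|k\|_{\mathcal G}/s$. Since $t\le\sqrt s$, this proves (8).

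Apply (8) to $d_t(x,\cdot)$ and $d_t$, and sum in (6). This yields $\|IF(x;P)-IF(x;F)\|_x\le Cw(x)^2/\sqrt s$. With (7),
$$E\big[(g_1^2-IF(X_1;F)^2)^2\,\mathbf 1\{P\in\mathcal G\}\big]\le CF(w^6)/s.$$
By exchangeability and Jensen's inequality, the same bound holds for the difference between $\|g\|^2$ and $s^{-1}\sum_iIF(X_i;F)^2$. The latter average has mean $\sigma^2$ and variance at most $C/s$. ∎

### 4.2 Bias of the Difference Formulas

**Lemma 3** Let $f(\theta)=\psi(G_\theta)$ along any ellipse, and let $K\ge2\sqrt{V_N}$. Then
$$|\mathcal D_rf-f^{(r)}(0)|\le CK^r/\sqrt N,\qquad r=1,2.$$

*Proof. Complex extension.* The mass of $G_\theta$ at an atom has the form $\alpha_0+\alpha_1\cos\phi$, where $\phi$ is a shift of $\theta$ and $0\le\alpha_1\le\alpha_0$. Direct expansion gives
$$(\alpha_0\cosh y+\alpha_1\cos\phi)^2-|\alpha_0+\alpha_1\cos(\phi+\mathrm iy)|^2=(\alpha_0^2-\alpha_1^2)\sinh^2y\ge0.$$
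Hence $|G_{\theta+\mathrm iy}|\le G_\theta+(\cosh y-1)A_0$ as measures. Since $A_0=(G_0+G_\pi)/2$, the right side is $\cosh y$ times an element of $\mathcal G$. So $f_t(z)=G_z^t(d_t)$, a trigonometric polynomial of degree at most $t$, satisfies
$$|f_t(\theta+\mathrm iy)|\le b_t\cosh^ty\le b_te^{ty^2/2}.$$
Cauchy's estimate gives $|f_t^{(r)}|\le Cb_tt^{r/2}$ on the real line. Thus $f=\sum_tf_t$ may be differentiated twice term by term.

*Remainder formula.* Over one period, the residues of
$$\frac{f_t(z)}{4\sin^2(z/2)\cos Kz}\qquad\text{and}\qquad\frac{2K(f_t(z)-f_t(0))}{4\sin^2(z/2)\sin Kz}$$
sum to $f_t'(0)-\mathcal D_1f_t$ and $f_t''(0)-\mathcal D_2f_t$, respectively. Integrate around a period rectangle with horizontal sides $\operatorname{Im}z=\pm y$. The vertical sides cancel. On the horizontal sides, $|\cos Kz|$ and $|\sin Kz|$ are at least $\sinh Ky$. Also $4|\sin(z/2)|^2=2(\cosh y-\cos\theta)$, whose reciprocal integrates to $\pi/\sinh y$. Therefore
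$$|\mathcal D_rf_t-f_t^{(r)}(0)|\le\frac{(4K)^{r-1}b_t\cosh^ty}{\sinh y\,\sinh Ky}.$$
For $t\le K$, letting $y\to\infty$ shows that the error vanishes. Take $y=K/t$ when $K<t\le K^2$, and $y=t^{-1/2}$ when $t>K^2$. In both cases,
$$|\mathcal D_rf_t-f_t^{(r)}(0)|\le CK^{r-2}\,t\,b_t\,e^{-K^2/(2t)}.\tag{9}$$

*Summation.* An integer $u>K/2$ has $u^2>V_N$. So (2) forces $\log_+(Na(u)^2)\le V_N/u$, and thus
$$a(u)\le N^{-1/2}e^{K^2/(8u)}.$$
Use this at $u=t/2$ when $K<t\le2K^2$. When $t>2K^2$, use it at $u=K^2$ together with (1). For all $t>K$ we obtain
$$b_te^{-K^2/(2t)}\le CN^{-1/2}\min\{1,(K^2/t)^p\}.$$
The dyadic sum of $t\min\{1,(K^2/t)^p\}$ is at most $CK^2$, so summing (9) proves the lemma. ∎

### 4.3 Proof of Theorem 1

Condition on data with $P(W)\le1-\gamma$, and write $E_*$ for the conditional expectation.

*Admissibility.* We have $P_{i,u}(W)\le P(W)+\gamma\le1$. The weights in (5) are nonnegative. They sum to one because $\langle U,1\rangle=0$ and $\|U\|=1$. Each is at most $(1+\eta U_i^2)/s$, so $G_\theta(W)\le1$. By the half-angle identities, all curves in the algorithm are ellipses.

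*Pointwise estimators.* Let $\beta_i=E_*\xi_i-g_i$. By (7),
$$|\psi(P_{i,u})-\psi(P)-\eta_iug_i|\le Cu^2.$$
In particular, $\psi(P_{i,\sin^2(\theta/2)})$ has second derivative $\eta_ig_i/2$ at zero. With Assumption 1, (4) and Lemma 3, this gives
$$|\beta_i|\le\frac{Cw_i}K,\quad E_*\xi_i^2\le CK^2w_i^2,\quad|E_*\zeta_i-g_i|\le\frac{CK^2w_i}{\sqrt N},\quad E_*\zeta_i^2\le CK^4w_i^2.\tag{10}$$
By (3), $\hat\sigma^2-\|g\|^2=\mathcal E_1-\mathcal E_2+\mathcal E_3$, where
$$\mathcal E_1=\hat D-\langle g,\hat g^{(1)}+\hat g^{(2)}\rangle,\quad
\mathcal E_2=\langle\hat g^{(1)}-g,\hat g^{(2)}-g\rangle-\|\beta\|^2,\quad
\mathcal E_3=\hat Q-\|\beta\|^2.$$
We show that each has conditional second moment at most $CP(w^4)K^2/N$.

*The term $\mathcal E_1$.* Since $\langle g,1\rangle=0$, we have $\mathcal E_1=\hat D-\langle g,Z\rangle$, which vanishes if $Z=0$. Otherwise, the derivative of $\psi$ along (5) at zero is $\eta\langle g,U\rangle$. Given the pilots, (4) and Lemma 3 bound the second moment of $\mathcal E_1$ by $C(\|Z\|/\eta)^2K^2/N$. By Cauchy–Schwarz,
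$$\frac{\|Z\|}\eta=\frac{\langle Z^2,w\rangle}{\gamma\|Z\|}\le\frac{\|Zw\|}\gamma.$$
As $R\ge K^2$, (7) and (10) give $E_*(\hat g_i^{(j)})^2\le Cw_i^2$. Minkowski's inequality and $P(w)\le2$ then give $E_*Z_i^2\le Cw_i^2$. Hence $E_*\|Zw\|^2\le CP(w^4)$, as required.

*The term $\mathcal E_2$.* Let $v_i\le CK^2w_i^2/R$ be the variance of $\hat g_i^{(1)}$. The products $(\hat g_i^{(1)}-g_i)(\hat g_i^{(2)}-g_i)$ are independent over $i$. They have means $\beta_i^2$ and variances
$$2\beta_i^2v_i+v_i^2\le Cw_i^4K^2/R.$$
Thus $E_*\mathcal E_2^2\le CP(w^4)K^2/(sR)$, and $sR\ge M/2$.

*The term $\mathcal E_3$.* Put $\tilde\beta_i=E_*(\xi_i-\zeta_i)$. Since $K^3\le\sqrt N$, (10) gives $|\tilde\beta_i|\le Cw_i/K$. We have $E_*\hat Q=\|\tilde\beta\|^2$, so
$$|E_*\mathcal E_3|\le\|\tilde\beta-\beta\|\,\|\tilde\beta+\beta\|\le CP(w^2)K/\sqrt N.$$
An average of $K^6$ copies of $\xi_i-\zeta_i$ has second moment at most $Cw_i^2/K^2$. Hence
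$$\operatorname{Var}_*\hat Q\le\frac{CP(w^4)}{BK^4}\le\frac{CP(w^4)K^2}N.$$

*Combining the bounds.* The event $P(W)>1-\gamma$ has probability at most $C/s$ by Chebyshev's inequality. On it, the squared error is $\sigma^4\le C$. Averaging over the data and applying Lemma 2 gives an MSE of at most $C(K^2/N+1/s)$. Finally, $1/s\le1/n+CK^2/N$. The last assertion of the theorem follows from $\sqrt{V_N}\le CN^{1/8}$. ∎

### 4.4 Proof of Theorem 2

The upper bound follows from Theorem 1, using the estimate $0$ when $N<N_0$.

We use Le Cam's two-point bound in the following form (Tsybakov 2009, Chapter 2). If the laws of all observations under two instances have Kullback–Leibler divergence at most $1/2$, and their targets differ by $\Delta$, then every estimator has MSE at least $\Delta^2/16$ under one of them. For $\pm1$ variables with means $m_1$ and $m_0$, where $|m_0|\le1/2$, the chi-square bound gives
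$$\mathrm{KL}(m_1\|m_0)\le\frac{(m_1-m_0)^2}{1-m_0^2}\le\frac43(m_1-m_0)^2.\tag{11}$$
Every simulator below has $|h|\le1$ and returns a sign with conditional mean $h$.

**Lemma 4** For an integer $t\ge3$ and $0<\ell\le t$, there is a polynomial $q$ with
$$q'(0)\ge\sqrt{t\ell}/5,\qquad|q(\mu)|\le\min\{1,q'(0)|\mu|\}\quad(|\mu|\le1).$$
Moreover, $q(\mu)$ is the expectation of a function $\hat q$ of $t$ i.i.d. signs with mean $\mu$, and $|\hat q|\le e^{\ell/2}$.

*Proof.* Put $k=\lfloor t/3\rfloor\ge t/5$ and $\omega=\sqrt{\ell/t}\le1$. For signs $y_1,\ldots,y_t$, set
$$\hat q=\operatorname{Im}\prod_{j=1}^k(1+\mathrm i\omega y_{3j-2})(1-\omega^2y_{3j-1}y_{3j}).$$
Then $|\hat q|\le(1+\omega^2)^{3k/2}\le e^{\ell/2}$. Its mean is $q(\mu)=(1-\omega^2\mu^2)^k\operatorname{Im}(1+\mathrm i\omega\mu)^k$. Thus $q'(0)=k\omega$ and $|q(\mu)|\le|\sin(k\arctan\omega\mu)|$. ∎

Let $S$ equal $1$ and $-1$ on the two halves of $[0,1)$, and let $F$ be uniform. The baseline $h^{(0)}=S(X(1))/2$ has $\psi^{(0)}(G)=G(S)/2$ and $\sigma^2=1/4$.

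If $V_N>5$, take a maximizer $t$ in (2) and put $\ell=\min\{t,\log_+(Na(t)^2)\}$. Then $t\ell=V_N-1>4$, so Lemma 4 applies. Define
$$h^{(1)}=h^{(0)}+\frac{\hat q\big(S(X(1)),\ldots,S(X(t))\big)}{2\sqrt N}.$$
The added term is bounded by $a(t)/2$. Assumption 2 therefore holds with $h_u=h^{(0)}$ for $u<t$ and $h_u=h^{(1)}$ otherwise. If $V_N\le5$, use $\hat q=S(X(1))$ and $q(\mu)=\mu$ instead.

In both cases $q'(0)\ge\sqrt{V_N}/6$. The new influence function is $\big(\frac12+\frac{q'(0)}{2\sqrt N}\big)S$, so the targets differ by at least $\frac1{12}\sqrt{V_N/N}$. The data laws agree, and the mean outputs differ by at most $1/(2\sqrt N)$ at every query. By (11) and the chain rule, the total divergence is at most $1/3$ for any adaptive procedure. This gives the term $V_N/N$.

For the term $1/n$, keep $h^{(0)}$. Use two input distributions, each uniform within each half, with $F(S)=1/2$ and $F(S)=1/2+1/(2\sqrt n)$. The simulator is the same, so (11) again bounds the divergence by $1/3$. The targets $(1-F(S)^2)/4$ differ by at least $1/(8\sqrt n)$. ∎

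### 4.5 Proof of Theorem 3

The construction hides a change in sensitivity from concentrated queries, which the simulator recognizes through repeated draws. Diffuse queries reveal little unless they are aligned with the unknown influence function.

Let $F$ be uniform, and divide $[0,1)$ into $J$ equal cells. Let $G[j]$ be the mass of cell $j$, and put $\kappa(G)=(\sum_jG[j]^2)^{1/2}$. Let $S$ take the values $1$ and $-1$ on the two halves of each cell, in an order chosen by an independent fair coin. Then $F(S)=0$, and $E_S[G(S)^2]\le\kappa(G)^2$ for every fixed $G$.

We compare $\psi^{(0)}(G)=G(S)/2$ with
$$\psi^{(1)}(G)=\psi^{(0)}(G)+\varepsilon\,m(G(S))\,\chi(G),$$
where $\chi$ does not depend on $S$ and
$$m'(0)=1,\quad|m(\mu)|\le|\mu|,\quad\chi(F)\ge\frac12,\quad\varepsilon\sup_G\kappa(G)|\chi(G)|\le\frac1{2\sqrt N}.\tag{12}$$
The law of nonadaptive queries does not depend on $S$. So (11) and (12) bound the divergence, averaged over $S$, by $1/3$. Some fixed $S$ therefore satisfies this bound. As $m(0)=0$, the influence function of $\psi^{(1)}$ is $(1/2+\varepsilon\chi(F))S$. The risk is thus at least $\varepsilon^2/64$, provided $\psi^{(1)}$ belongs to the class.

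Let $I_k$ indicate that $k$ fresh inputs fall in distinct cells, with $I_0=1$. For complex $z$, define
$$\Pi_G(z)=\sum_{k\ge0}\frac{e^{-z}z^k}{k!}E_G[I_k]=\prod_j(1+zG[j])e^{-zG[j]}.$$
Note that $\Pi_F\to1$ locally uniformly as $J\to\infty$.

**Lemma 5** If $\operatorname{Re}z\ge0$ and $\operatorname{Re}z^2=\tau^2$ with $\tau\ge0$, then $|\Pi_G(z)|\le(1+\tau\kappa(G))e^{-\tau\kappa(G)}$.

*Proof.* Put $x=G[j]\operatorname{Re}z$ and $u=\tau G[j]\le x$. The squared modulus of the $j$th factor is $(1+2x+2x^2-u^2)e^{-2x}$. Its derivative in $x$ is $(2u^2-4x^2)e^{-2x}\le0$ for $x\ge u$. The modulus is therefore at most $e^{-\Phi(u)}$, where $\Phi(u)=u-\log(1+u)$. The ratio $\Phi(u)/u^2=\int_0^1v(1+uv)^{-1}dv$ is decreasing, and $G[j]\le\kappa(G)$. Hence $\sum_j\Phi(\tau G[j])\ge\Phi(\tau\kappa(G))$. ∎

By Theorem 2, it suffices to treat large $N$.

*Polynomial decay.* Let $t=\lceil N^{1/(2p+1)}\rceil\ge3$ and $\varepsilon=c_0t^{1/2-p}$. Take $m=q/q'(0)$ from Lemma 4 with $\ell=1$, and $\chi(G)=\Pi_G(t)$. Lemma 5 gives $\kappa|\chi|\le1/t$. Thus (12) holds for $c_0\le1/2$ and large $J$.

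To realize $\psi^{(1)}$, let $Y$ be Poisson with mean $t$, and add to $h^{(0)}$ the function
$$\frac{\varepsilon\hat q}{q'(0)}\sum_{k\ge0}\Pr(Y=k)\,I_k.$$
Here $\hat q$ uses the first $t$ inputs and $I_k$ uses the next $k$. This function is bounded by $9c_0t^{-p}$. Discarding the terms with $t+k>u$ changes it by at most
$$9c_0t^{-p}\Pr(t+Y>u)\le9c_0u^{-p}E(1+Y/t)^p.$$
The last moment is bounded uniformly in $t\ge1$. For small $c_0=c_0(p)$, we therefore have $|h|\le1$ and $|h-h_u|\le u^{-p}$. Since $\varepsilon^2$ has order $N^{-(2p-1)/(2p+1)}$, the first bound follows.

*Geometric decay.* We adapt the Blaschke-product contour that Newman (1976) used for Müntz polynomials. Put
$$c_1=\log5+2/\rho,\qquad t=\Big\lfloor\frac{\log N}{4c_1}\Big\rfloor\ge1,\qquad\varepsilon=\frac{t^{3/2}}{2e\sqrt N}.$$
Take $m(\mu)=\mu$ and
$$\chi(G)=\frac1{4\pi\mathrm it^3}\oint_{|v-t^2|=t^2/2}\Pi_G(\sqrt v)\Big(\frac{v+t^2}{v-t^2}\Big)^t\,dv,$$
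with the principal square root. The rational factor has residue $2t^3$, so $\chi(F)\to1$ as $J\to\infty$.

Expanding $\Pi_G$ gives $\chi(G)=\sum_k\lambda_kE_G[I_k]$, where the $\lambda_k$ are real by conjugate symmetry. On the contour, the ratio has modulus at most $5$ and $|\sqrt v|\le2t$. Hence $|\lambda_k|\le5^t(2t)^k/k!$, and for large $N$,
$$\varepsilon\sum_k|\lambda_k|\rho^{-k}\le\varepsilon e^{c_1t}\le\varepsilon N^{1/4}\le\frac12.$$
Set $h=S(X(1))\big(\frac12+\varepsilon\sum_k\lambda_kI_k\big)$, where $I_k$ uses $X(2),\ldots,X(k+1)$. Then $|h|\le1$, and retaining the terms $k<u$ gives $|h-h_u|\le\rho^u$.

It remains to check the last condition in (12). Move the contour to the circle with diameter $[0,D]$, where $D=4t^3$. This is allowed because the integrand is continuous at $0$ and has no other singularity in that disc apart from $t^2$. On this circle, $\operatorname{Re}v=|v|^2/D$ and $|v-t^2|^2\ge|v|^2/2$. Therefore
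$$\Big|\frac{v+t^2}{v-t^2}\Big|^2=1+\frac{4t^2\operatorname{Re}v}{|v-t^2|^2}\le1+\frac2t,$$
so the rational factor has modulus at most $e$.

Write $v=\frac D2(1-e^{2\mathrm i\phi})$ with $|\phi|\le\pi/2$. Then $|dv|=D\,d\phi$ and $\sqrt{\operatorname{Re}v}\ge2\sqrt D|\phi|/\pi$. Lemma 5 and $\int_0^\infty(1+x)e^{-x}dx=2$ give
$$|\chi(G)|\le\frac e\pi\cdot\frac{2\pi}{\sqrt D\,\kappa(G)}=\frac e{t^{3/2}\kappa(G)}.$$
Thus (12) holds. Since $\varepsilon^2$ has order $(\log N)^3/N$, the second bound follows. ∎

## 5 CONCLUSION

For memory profiles satisfying (1) with $p>2$, the input variance can be estimated with MSE $O(V_N/N+1/n)$ under Assumptions 1 and 2, and this rate is minimax when $W=0$. The lower bound uses measures that depend on a single Bernoulli parameter. In this sense, the nonparametric problem is no harder than a one-parameter problem once pilot runs may guide the perturbations. Without such guidance it is strictly harder, for both polynomial and geometric memory. Slower memory decay and a data-driven choice of $K$ remain open. We have not optimized the constants or tested the procedure numerically.
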